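# Instability of Offline RL with Every Well-Conditioned Continuous Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu, Salakhutdinov and Kakade (2021) observed that Fitted Q-Iteration (FQI) on pre-trained features deteriorates, and can diverge, when off-policy samples are added to on-policy data. They suggested better representation learning as a possible remedy. We show that, in general, no continuous and well-conditioned representation provides one. For each large horizon $H$ we construct a single MDP, target policy and reward with the following property. For every continuous feature map of any dimension that has a bias term and approximates the value function, an $O(1/H)$ fraction of correctly sampled extra data at two states makes FQI diverge geometrically. The features may be designed with full knowledge of the MDP. The fraction is optimal up to a constant, and three plain features already attain it. The only exception is a ridge penalty that is large relative to the smallest eigenvalue of the feature covariance. We also analyze this exception. At a fixed discount, making $k\ge2$ tasks stable under all data distributions with ridge level $\lambda$ takes $\Theta(k\log(1/\lambda))$ continuous features in the worst case, while supervised learning takes $k$. The lower bounds rest on the Borsuk–Ulam theorem.

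## 1 Introduction

Offline policy evaluation estimates the value of a policy from data that the policy did not necessarily generate. A common method freezes a pre-trained representation and fits a linear head by repeated Bellman backups. For supervised learning, it suffices that the head can express the target and that the data cover the features. For offline RL, these conditions are known to be insufficient (Wang, Foster and Kakade, 2021).

The known counterexamples choose the features together with the environment, so they leave open the possibility that carefully trained features behave well. Wang, Wu, Salakhutdinov and Kakade (2021), henceforth WWSK, tested this possibility. They trained features on the task itself, collected a large on-policy dataset, and added samples from other policies. The extra samples usually hurt, and sometimes the error grew exponentially. They concluded that a different way of learning features might be needed. Later methods accordingly train features for Bellman completeness and good conditioning (Chang et al., 2022) or for bisimulation (Pavse et al., 2025).

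This raises a question about every possible pre-training method.

> If the environment and the target policy are known in advance, is there always a representation on which FQI tolerates a small amount of added data?

A negative answer requires a single environment that defeats all representations. This includes representations of arbitrary dimension that encode the transition probabilities and arbitrarily many steps of the future.

**Our Contributions.** Let $H=1/(1-\gamma)$.

1. **One MDP defeats all continuous, well-conditioned representations** (Theorem 4.2). Adding a fraction $\beta\ge C/H$ of data at two states makes the error grow by a factor $1+\beta/C$ per round. The constant $C$ is universal, and in particular does not depend on the dimension or smoothness of the features.
2. **The threshold is sharp up to a constant** (Proposition 4.3). Three plain features tolerate any added data of fraction at most $1/(60H)$. In this MDP, continuous and well-conditioned pre-training can improve that tolerance by at most a constant factor.
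3. **Discontinuous features can be stable under all distributions only by approximating** (Theorem 4.4). Every finite-dimensional feature map that represents two given value functions exactly is unstable on some dataset.
4. **Regularization can restore stability, at a cost in width** (Theorems 5.1 and 5.2). The features must spread over geometrically decreasing scales, down to the ridge level. For fixed $\gamma$, we determine the number of features needed up to a constant factor.

## 2 Related Work

**Theoretical Understanding.** Divergence for particular features goes back to Baird (1995) and Tsitsiklis and Van Roy (1996). Kolter (2011) studied its dependence on the data distribution. Manek and Kolter (2022) gave features for which ridge regularization does not help. The lower bounds of Wang, Foster and Kakade (2021), Zanette (2021) and Foster et al. (2022) apply to all algorithms, for a function class chosen by the construction. Ours apply to least-squares Bellman methods, for all representations in a broad class.

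For given features and data, Perdomo et al. (2022) characterize when FQI and least-squares temporal difference learning (LSTD) succeed. Amortila et al. (2026) identify the relevant coverage parameter for LSTD. Van der Laan and Kallus (2025) obtain stability by reweighting the data, which changes the algorithm.

The closest work constructs stable representations. Ghosh and Bellemare (2020) use invariant subspaces in finite MDPs, and Krylov subspaces under an approximate invariance condition. Chang et al. (2022) learn a representation under the assumption that their class contains a Bellman complete, well-conditioned member. Pavse et al. (2025) prove stability for features that satisfy a kernel fixed-point equation. We are not aware of an earlier result that rules out stability for all continuous representations in one MDP.

The features in our upper bound are a rescaled Krylov basis (Petrik, 2007; Parr et al., 2008). Their kernel is a truncated solution of an equation of the type used by Pavse et al. We include this bound to show that the lower bounds are tight. Using the Borsuk–Ulam theorem against continuous encodings is classical in approximation theory (DeVore, Howard and Micchelli, 1989). Here we apply it to the eigenvalue equation of FQI.

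**Empirical Work.** Besides WWSK, both Chang et al. and Pavse et al. report unstable linear evaluation on learned features. Chang et al. also explicitly maximize the smallest eigenvalue or the log-determinant of the feature covariance. Our results show a worst-case cost of such conditioning when the dataset can change after pre-training.

## 3 Background

**Discounted Markov Decision Process.** Fix a target policy $\pi$ and a discount $\gamma\in(0,1)$. Let $X$ be the set of state-action pairs, and let $Pf(x)$ be the expectation of $f$ at the next pair under $\pi$. Episodes may terminate, and all functions count as zero after termination. The value function satisfies $Q=r+\gamma PQ$.

The *on-policy distribution* $\nu^\pi$ is the normalization of $\sum_{j\ge0}\gamma^j\mu_{\rm init}P^j$. Since $\gamma\nu^\pi P\le\nu^\pi$, Jensen's inequality gives the first of the following two bounds:
$$\|\gamma Pf\|_{\nu^\pi}\le\sqrt\gamma\,\|f\|_{\nu^\pi},\qquad 1-\sqrt\gamma\ge\frac1{2H}.\tag{1}$$

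**Linear Function Approximation.** A representation is a map $\phi:X\to\mathbb R^d$. We write $V$ for the span of its coordinates. Given samples $(x_i,r_i,x_i')$ and a ridge parameter $\lambda\ge0$, FQI starts from $\theta_0=0$ and iterates
$$\theta_T=\hat\Lambda^{-1}\frac1N\sum_{i=1}^N\phi(x_i)\big(r_i+\gamma\phi(x_i')^\top\theta_{T-1}\big),\qquad \hat\Lambda=\frac1N\sum_{i=1}^N\phi(x_i)\phi(x_i)^\top+\lambda I.$$
Its estimate is $\hat Q_T=\phi^\top\theta_T$. For a data distribution $\mu$, define
$$\Lambda_\mu=\mathbb E_\mu[\phi\phi^\top],\qquad C_\mu=\mathbb E_\mu[\phi(P\phi)^\top],\qquad L_\mu=(\Lambda_\mu+\lambda I)^{-1}C_\mu .$$
As in Lemma 4.1 of WWSK, errors propagate through the powers of $\gamma L_\mu$. LSTD inverts the matrix $\Lambda_\mu+\lambda I-\gamma C_\mu$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. The spectral radius is $\rho$, the smallest eigenvalue is $\sigma_{\min}$, and the point mass at $x$ is $\delta_x$.

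## 4 An Analysis of Fitted Q-Iteration over All Representations

**The Hard Instance.** For $n\in\mathbb N\cup\{\infty\}$, the MDP $M_n$ has one action. Its states are $x=(u,\ell,p,z)$, where
$$u\in[\tfrac14,1]^2,\qquad \ell\in\{0,1\},\qquad p\in\mathbb R_+^n\text{ with }\textstyle\sum_ip_i\le\frac14,\qquad z\in[0,1].$$
We give $p$ the $\ell_1$ topology. Since $X^n$ is a Polish space, we can fix a Borel surjection $z\mapsto(e_i(z))_{i\le n}$ from $[0,1]$ onto $X^n$. We call the states $e_i(z)$ the *exits* of $x$.

With probability $\gamma\ell$ the state stays where it is. Otherwise it moves to $e_i(z)$ with probability $p_i$, and the episode ends with the remaining probability. States with $\ell=1$ are *slow*, and the others are *fast*.

There are two rewards, $r_j=u_j-\gamma Pu_j$ for $j=1,2$. They lie in $[0,1]$ because $0\le Pu_j\le u_j$, and their value functions are $Q_j=u_j$. Under $\mu_{\rm init}$ the four components are independent, $u$, $\ell$ and $z$ are uniform, and $p$ has any fixed law of full support.

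**Assumption 1 (Continuous Pre-Trained Features).** The map $\phi$ is bounded, measurable, and continuous in $(u,p)$ for each fixed $(\ell,z)$. In addition, one of the following holds.

- **(a) One task with a bias term.** Here $n=\infty$ and $d$ is arbitrary. The span $V$ contains the constant $1$ and a function $\tilde Q_1$ with $\|\tilde Q_1-Q_1\|_\infty\le\frac1{10}$.
- **(b) Two tasks.** Here $n\ge9(d+1)$. The span $V$ contains functions $\tilde Q_j$ with $\|\tilde Q_j-Q_j\|_\infty\le\frac1{10}$ for $j=1,2$.

Case (a) uses one MDP for all dimensions $d$. Case (b) needs no bias term and allows a state space of dimension $O(d)$. Hidden layers of neural networks and random Fourier features satisfy the continuity requirement.

We first state a general lemma in which the original data distribution is arbitrary.

**Lemma 4.1.** *Suppose Assumption 1 holds. Let $\nu$ be any distribution with $\Lambda_\nu\succ0$, and let $0\le\lambda\le\eta\,\sigma_{\min}(\Lambda_\nu)$. Let $t,\beta\in(0,1)$ and $\tau=1-t\gamma\,\nu(\ell=1)$. If*
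$$\beta t^2\ge2^{15}\big((1-\beta)\tau+\eta\big),$$
*then there are states $x_+,x_-$ such that $1/t$ is an eigenvalue of $L_\mu$ for*
$$\mu=(1-\beta)\nu+\tfrac\beta2(\delta_{x_+}+\delta_{x_-}).\tag{2}$$

*Proof Sketch.* We look for a nonzero $h\in V$ that solves the left eigenvector equation. Given a candidate $h$, let $x_+$ move to states where $h$ is large, and let $x_-$ move to states where $-h$ is large. Let a parameter $v$ control the difference between the values of $x_+$ and $x_-$.

The representation may respond to these choices in any continuous way. Whatever it does, the eigenvector equation is odd under $(h,v)\mapsto(-h,-v)$, and there are more unknowns than equations. The Borsuk–Ulam theorem then gives a solution at which $v$ is extreme or $h$ has unit norm. Realizability excludes the first case, and the second gives an eigenvector. The full proof is in Appendix A.1. ∎

For example, take $\lambda=0$ and $t=\gamma/2$. The dataset may then contain a constant fraction of *any* distribution $\nu$, even an optimal design for $\phi$, and errors still double in each round. For on-policy data, a much smaller shift suffices.

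**Theorem 4.2.** *Let $C=2^{19}$ and $C/H\le\beta<1$. Suppose Assumption 1 holds, and the features are well-conditioned in the sense that*
$$\Lambda_{\nu^\pi}\succ0\quad\text{and}\quad 0\le\lambda\le(\beta/C)\,\sigma_{\min}(\Lambda_{\nu^\pi}).\tag{3}$$
*For every $\zeta\in[1,1+\beta/C]$ there are two states such that $\zeta$ is an eigenvalue of $\gamma L_\mu$, where $\mu$ is the mixture (2) with $\nu=\nu^\pi$.*

*For $\zeta=1$, the LSTD matrix is singular. For $\zeta>1$, suppose the samples are i.i.d. from $\mu$ and the observed rewards carry independent noise with a density. Then almost surely, for all large $N$, the on-policy error $\|\hat Q_T-Q\|_{\nu^\pi}$ grows geometrically in $T$.*

The added samples are ordinary transitions of the same MDP. The error appears on the states that the target policy visits, and more samples do not remove it. The fraction $1/H$ cannot be improved.

**Proposition 4.3.** *Let $\phi=(1,u_1,u_2)$, $\lambda\ge0$ and $\beta\le1/(60H)$. For every distribution $\mu'$, the mixture $\mu=(1-\beta)\nu^\pi+\beta\mu'$ satisfies $\rho(\gamma L_\mu)<1$.*

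**Discontinuous Features.** Continuity cannot simply be dropped. Divide the range of $u_1$ into four equal intervals and use their indicators as features. These satisfy the rest of Assumption 1(a). Regression on them is an average, so FQI is always stable (Gordon, 1995). The next result shows that such constructions cannot represent both tasks exactly.

**Theorem 4.4.** *Let $n\ge d$ and $\lambda=0$. Let $\phi:X\to\mathbb R^d$ be any map with linearly independent coordinates such that $Q_1,Q_2\in V$. Then $\rho(L_\mu)$ is unbounded as $\mu$ ranges over the uniform distributions on $d$ states with $\Lambda_\mu\succ0$.*

## 5 Stability through Regularization

For continuous features that express the task, only condition (3) remains to be relaxed. This section shows that relaxing it works, and determines how many features it takes.

### 5.1 Features with Decaying Scales

Consider any MDP with rewards in $[0,1]$, and any features with $|\phi|\le1$ and $Q=\phi^\top\theta^*$. Set $\psi_0=\phi$. For $1\le j<m$, let $\psi_j$ be a prediction of $P\psi_{j-1}$ with $|\psi_j|\le1$. Set $\psi_m=0$. Define a representation of dimension $D=dm$ and its prediction error by
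$$\Psi=\sqrt{1-\gamma}\,\big(\gamma^{j/2}\psi_j\big)_{j<m},\qquad \mathcal E=\sqrt{1-\gamma}\,\big(\gamma^{j/2}(P\psi_j-\psi_{j+1})\big)_{j<m}.$$

**Theorem 5.1.** *Run FQI on $\Psi$ with $\lambda>0$.*

*(i) If $\psi_j=P^j\phi$ for $j<m$ and $m\ge1+H\log(16H/\lambda)$, then $\|\gamma L_\mu\|\le1-\frac1{4H}$ for every distribution $\mu$.*

*(ii) Let $N_0$ of the points $x_1,\dots,x_N$ be i.i.d. from $\nu^\pi$, and let the others be arbitrary. Given all the points, draw their rewards and successors independently from the MDP. Let $\varepsilon^2$ bound the mean of $|\mathcal E|^2$, both on the dataset and under $\nu^\pi$. Let $\xi\in(0,1)$ and suppose $\sqrt\lambda\ge4H\big(\varepsilon+\sqrt{3D/(\xi N)}\big)$. Then, with probability at least $1-\xi$,*
$$\|\hat Q_T-Q\|_{\nu^\pi}\le20H^2R\sqrt{\lambda N/N_0}+5HR\,e^{-T/(4H)},\qquad R=1+\sqrt H\,|\theta^*|.$$

With exact predictions, $m=1+\lceil H\log N\rceil$ and the smallest admissible $\lambda$, the first term is $O\big(H^3R\sqrt{D/(\xi N_0)}\big)$. The added data then affect the bound only through $\log N$. In $M_\infty$, starting from $\phi=(1,u_1)/\sqrt2$, the exact features satisfy Assumption 1(a). They escape Theorem 4.2 only by violating (3).

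### 5.2 A Matching Lower Bound on Width

We use a second MDP with $k\ge2$ tasks. A state is a list $s=(s_1,\dots,s_m)$ of vectors in $[-1,1]^k$. The $k$ rewards are the coordinates of $s_1$. Let $Us=(s_2,\dots,s_m,0)$. The next state is $(-1)^{J-1}U^Js$, where $J\ge1$ is geometric with success probability $2/(2+\gamma)$. Put $\kappa=\gamma/(2+\gamma)$.

**Theorem 5.2.** *Let $\phi$ be continuous. Suppose each of the $k$ value functions is within $\frac14$ in sup norm of some $\phi^\top\theta$ with $|\theta|\le1$. Let $\lambda>0$, and suppose $\rho(\gamma L_\mu)\le1$ whenever $\mu$ is uniform on one or two states.*

*Then, for every $j\le m$ with $\lambda\le\kappa^{2j-2}/256$ and every subspace $F\subseteq\mathbb R^d$ of dimension less than $(k-1)j$,*
$$\max_s\operatorname{dist}(\phi(s),F)\ge\kappa^{j-1}/12 .$$
*In particular, $d\ge(k-1)j$.*

The normalization $|\theta|\le1$ fixes the scale of $\lambda$. Let $\lambda\le1/256$, let $m$ be large, and let $d^*$ be the smallest dimension of such a representation that is stable under every $\mu$. Then
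$$(k-1)\,\frac{\log\frac1{256\lambda}}{2\log(1/\kappa)}\ \le\ d^*\ \le\ k\Big\lceil1+H\log\frac{16kH^4}\lambda\Big\rceil .\tag{4}$$
For the upper bound, apply Theorem 5.1(i), whose proof does not use the rewards, to $(Q_1,\dots,Q_k)/(H\sqrt k)$ with ridge parameter $\lambda/(kH^3)$. Then multiply $\Psi$ by $\sqrt{kH^3}$. Hence $d^*=\Theta(k\log(1/\lambda))$ for fixed $\gamma$ and $\lambda\le(256k)^{-2}$.

## 6 Further Methodological Discussion

**Is the instability just a loss of information?** No. The four interval indicators of Section 4 discard almost everything about the state and are always stable. Divergence needs a feedback loop. A small difference between two feature vectors must lead to a larger difference in the same direction at the next step. The topological argument shows that a continuous representation cannot avoid this alignment.

**What do the results not show?** The instances are worst-case, and the constants are not optimized. The added data are transitions at states chosen after the representation, whereas WWSK added whole trajectories of other policies. The small fraction in Theorem 4.2 relies on the target policy spending most of its time in slow states. For general $\nu$, Lemma 4.1 leaves $\nu$ a small constant share of the data. The lower bounds do not cover methods that reweight the samples. Finally, the two sides of (4) differ by a factor of order $H$, which we leave open.

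## 7 Discussion and Implications

WWSK found that their pre-trained features tolerated only a very mild distribution shift. In the MDP of Section 4, the same is true of every continuous, well-conditioned representation that expresses the task, however it was trained.

**Representation Learning in Offline RL.** Good conditioning is often treated as a harmless requirement to be pursued alongside completeness. Our results show that it can be incompatible with stability under added data. Two designs avoid the conflict. One quantizes the representation. The other gives the features geometrically decaying scales and lets the ridge penalty suppress the smallest ones.

**Implications for Empirical Practice.** In the second design, the scaling of the features and the ridge parameter must be chosen together. Whitening the features, or sending $\lambda$ to zero at fixed width, can remove the mechanism that keeps FQI stable.

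## A Omitted Proofs

We use three published results.

- **Borsuk–Ulam.** A continuous odd map from the boundary of a symmetric convex body in $\mathbb R^a$ to $\mathbb R^b$ has a zero if $b<a$.
- **Sparsification** (Batson, Spielman and Srivastava, 2012). If $\Sigma=\sum_iv_iv_i^\top$ is a finite sum with $v_i\in\mathbb R^a$, then there are weights $w_i\ge0$, at most $9a$ of them nonzero, such that $\Sigma\preceq\sum_iw_iv_iv_i^\top\preceq4\Sigma$.
- **Matrix Chernoff** (Tropp, 2012). Let $Y_1,\dots,Y_N$ be independent $D\times D$ matrices with $0\preceq Y_i\preceq KI$ and $\mathbb EY_i=I$. Then $\frac1N\sum_iY_i\succeq\frac12I$, except with probability at most $De^{-N/(8K)}$.

### A.1 Proof of Lemma 4.1

Since $\Lambda_\nu\succ0$, each $f\in V$ has a unique coefficient vector $\theta_f$. Define
$$Bf=f-tPf,\qquad A(h,f)=(1-\beta)\,\mathbb E_\nu[h\,Bf]+\lambda\,\theta_h^\top\theta_f .$$
It suffices to find $x_\pm$ and a nonzero $\tilde h\in V$ such that
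$$A(\tilde h,f)+\tfrac\beta2\big(\tilde h(x_+)Bf(x_+)+\tilde h(x_-)Bf(x_-)\big)=0\quad\text{for all }f\in V.\tag{5}$$
Indeed, (5) says that $\theta_{\tilde h}^\top(\Lambda_\mu+\lambda I-tC_\mu)=0$, so $I-tL_\mu$ is singular.

**Step 1: Bound the contribution of the original data.** We have $|Bf|\le K|f|$ for the kernel
$$K(x,\cdot)=(1-t\gamma\ell)\,\delta_x+t(1-\gamma\ell)\sum_ip_i\,\delta_{e_i(z)},$$
whose mass is at most $\frac54(1-t\gamma\ell)$. Let $\nu_1,\nu_2$ be the two marginals of $\nu(dx)K(x,dx')$. Each has mass at most $\frac54\tau$. Write
$$(1-\beta)(\nu_1+\nu_2)+\eta\nu=\omega\bar\nu,$$
where $\bar\nu$ is a probability measure. The hypothesis of the lemma gives $\omega\le3\beta t^2/2^{15}$. Two applications of the Cauchy–Schwarz inequality give
$$|A(h,f)|\le(1-\beta)\|h\|_{\nu_1}\|f\|_{\nu_2}+\eta\|h\|_\nu\|f\|_\nu\le\omega\|h\|_{\bar\nu}\|f\|_{\bar\nu}.\tag{6}$$
Also $\nu_1\ge(1-\gamma)\nu$, so $\|\cdot\|_{\bar\nu}$ is a norm on $V$.

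**Step 2: Choose the exits.** For a finite set $E\subset X$, let $\|f\|_E=\max_E|f|$. We claim that there is a finite set $E$ of at most $n$ states such that, for all $f\in V$,
$$\|f\|_{\bar\nu}\le2\|f\|_E,\qquad\text{and in case (a) also}\qquad\|f\|_\infty\le2\|f\|_E.\tag{7}$$

In case (a), take a finite $\frac14$-net of the unit sphere of $(V,\|\cdot\|_\infty)$. For each function in the net, include a state where its absolute value is at least $\frac34$.

In case (b), let $\chi=(1,\phi)$. By Carathéodory's theorem, $\mathbb E_{\bar\nu}[\chi\chi^\top]$ is a finite convex combination of matrices $\chi(x)\chi(x)^\top$. Sparsification gives at most $9(d+1)$ states $x_i$ and weights $w_i$. Its lower bound gives $\|f\|_{\bar\nu}^2\le\sum_iw_if(x_i)^2$. Its upper bound, applied to the constant coordinate, gives $\sum_iw_i\le4$. This proves the claim.

By (7), $\|\cdot\|_E$ is a norm on $V$. Fix $z$ whose first $|E|$ exits $e_1,\dots,e_{|E|}$ are the elements of $E$.

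**Step 3: Define an odd map.** Let $k=1$ in case (a) and $k=2$ in case (b). The parameter set is the symmetric convex body
$$\mathcal K=\{h\in V:\|h\|_E\le1\}\times[-1,1]^k,$$
which has dimension $d+k$. For $i\le|E|$, put
$$a_i(h)=\max\{h(e_i)-\tfrac12,0\},\qquad p_i(h)=\frac{a_i(h)}{4\max\{\sum_ja_j(h),\frac12\}},$$
and set the remaining $p_i(h)$ to zero.

Let $x(h,v)$ be the fast state $(u,0,p(h),z)$ with $u_j=(5+3v_j)/8$ for $j\le k$. In case (a), set $u_2=1$. Define
$$x_+=x(h,v),\quad x_-=x(-h,-v),\quad b=\frac{h(x_+)-h(x_-)}2,\quad c=\frac{h(x_+)+h(x_-)}2 .$$
Negating $(h,v)$ exchanges $x_+$ and $x_-$. Thus $b$ is even and $c$ is odd.

Let $\tilde h=h-c$ in case (a) and $\tilde h=h$ in case (b). In both cases $\tilde h$ lies in $V$ and is odd in $(h,v)$. By (7), $\|\tilde h\|_{\bar\nu}\le4$.

Define a linear functional $G(h,v)$ on $V$ by
$$G(h,v)[f]=A(\tilde h,f)+\tfrac\beta2\max\{b,\tfrac t{32}\}\big(Bf(x_+)-Bf(x_-)\big).$$
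The map $G:\mathcal K\to V^*\cong\mathbb R^d$ is odd. It is continuous because $\phi$ is continuous in $(u,p)$ and $Pf(x_\pm)=\sum_ip_i(\pm h)f(e_i)$.

Apply the Borsuk–Ulam theorem to $G$ in case (a), and to $(G,c)$ in case (b). We obtain $(h,v)\in\partial\mathcal K$ with
$$G(h,v)=0\qquad\text{and}\qquad\tilde h(x_\pm)=\pm b.$$

**Step 4: The zero has $\|h\|_E=1$.** Otherwise $|v_j|=1$ for some $j$, and by symmetry we may take $v_j=1$. Then $Q_j(x_+)-Q_j(x_-)=\frac34$. Since $0\le\tilde Q_j\le1.1$, we have $0\le P\tilde Q_j(x_\pm)\le0.275$. Therefore
$$B\tilde Q_j(x_+)-B\tilde Q_j(x_-)\ge0.75-0.2-0.275>\tfrac14 .$$
By (6), $G(h,v)[\tilde Q_j]\ge\beta t/256-4.4\,\omega>0$, a contradiction.

**Step 5: The zero has $b>t/32$.** Both $Ph(x_+)$ and $-Ph(x_-)$ are nonnegative by construction. Some exit has $|h(e_i)|=1$, so one of $p(h)$ and $p(-h)$ has total mass $\frac14$. That mass lies on exits where $|h|\ge\frac12$. Hence
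$$Ph(x_+)-Ph(x_-)\ge\tfrac18 .$$
If $b\le t/32$, then $Bh(x_+)-Bh(x_-)\le2b-t/8\le-t/16$. By (6),
$$G(h,v)[h]\le8\omega-\beta t^2/1024<0,$$
a contradiction.

So $\max\{b,t/32\}=b>0$. Since $\tilde h(x_\pm)=\pm b$, the function $\tilde h$ is nonzero, and $G(h,v)=0$ is exactly equation (5). ∎

### A.2 Proof of Theorem 4.2 and Proposition 4.3

**The on-policy distribution.** An episode that starts at a slow state spends expected discounted time at least $\sum_j\gamma^{2j}\ge H/2$ there. The unnormalized occupancy measure therefore dominates $\frac H4\mu_{\rm init}(\cdot\mid\ell=1)$. Its total mass is at most $H$.

Counting the start, an episode makes at most $\sum_j4^{-j}=\frac43$ arrivals at states in expectation. Each arrival at a fast state lasts one step. It follows that
$$\nu^\pi(\ell=0)\le\frac{16}{3H},\qquad \nu^\pi\ge\tfrac14\,\mu_{\rm init}(\cdot\mid\ell=1).\tag{8}$$

**Theorem 4.2.** Take $t=\gamma/\zeta$ and $\eta=\beta/C$. Then $1-\gamma\le\beta/C$ and $1-t\le2\beta/C$. By (8),
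$$\tau\le(1-t)+(1-\gamma)+\nu^\pi(\ell=0)\le9\beta/C .$$
Thus $2^{15}(\tau+\eta)\le\frac58\beta\le\beta t^2$. By Lemma 4.1, $\gamma L_\mu$ has the eigenvalue $\gamma/t=\zeta$. For $\zeta=1$, this means that the LSTD matrix is singular.

Now let $\zeta>1$. The empirical matrix $\hat L=\hat\Lambda^{-1}\frac1N\sum_i\phi(x_i)\phi(x_i')^\top$ converges to $L_\mu$ almost surely. For large $N$, the matrix $\gamma\hat L$ therefore has an eigenvalue $\hat\zeta$ with $|\hat\zeta|>1$. Let the row vector $w$ be a corresponding left eigenvector. The FQI recursion gives
$$w\theta_T=\frac{\hat\zeta^T-1}{\hat\zeta-1}\cdot\frac1N\sum_i\big(w\hat\Lambda^{-1}\phi(x_i)\big)\,r_i .$$
Some coefficient $w\hat\Lambda^{-1}\phi(x_i)$ is nonzero, because $w\hat L\ne0$. The reward noise then makes the sum nonzero almost surely. So $|\theta_T|$ grows geometrically. Since $\Lambda_{\nu^\pi}\succ0$, so does $\|\hat Q_T-Q\|_{\nu^\pi}$. ∎

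**Proposition 4.3.** Suppose $\rho(\gamma L_\mu)\ge1$. Then there are a complex number $t$ with $|t|\le\gamma$ and a nonzero complex affine function $f$ of $u$ such that
$$\mathbb E_\mu[\bar f(f-tPf)]+\lambda|\theta_f|^2=0 .$$
Expanding $f$ in orthonormal Legendre polynomials shows that $\|f\|_\infty^2$ is at most $1+3+3=7$ times its mean square under uniform $u$. By (8), $\|f\|_\infty^2\le28\|f\|_{\nu^\pi}^2$. By (1), the real part of the left side above is at least
$$\Big(\frac{1-\beta}{2H}-28\beta\Big)\|f\|_{\nu^\pi}^2>0,$$
a contradiction. ∎

### A.3 Proof of Theorem 4.4

Write $y=P\phi$. Consider $d$ states with linearly independent features, and let $\Phi$ and $Y$ have rows $\phi^\top$ and $y^\top$ at these states. Their uniform distribution has $L_\mu=\Phi^{-1}Y$. Suppose the spectral radii are bounded. Then $|\operatorname{tr}(\Phi^{-1}Y)|\le K/2$ for some constant $K$ and all such choices. We show that this leaves $(u,y)$ too few degrees of freedom.

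**A minimal subspace.** Fix $z$ whose first $d$ exits have independent features. Consider the fast states with this $z$ and with $p$ supported on the first $d$ coordinates. They form a set $O\subset\mathbb R^{d+2}$ of positive Lebesgue measure, on which $y$ is an invertible linear function of $p$.

Choose a subspace $W\subseteq\mathbb R^d$ of the smallest dimension $j$ such that $\Omega=\{x\in O:\phi(x)\in W\}$ is not a null set. We have $j\ge1$, because $Q_1\in V$ never vanishes. By minimality, $\phi(\Omega)$ spans $W$.

Choose states $x_1,\dots,x_d$ with independent features and with $x_1,\dots,x_j\in\Omega$. Change coordinates so that their features are the standard basis vectors. Let $M$ have columns $y(x_i)$, and put $g=y-M\phi$, so that $g(x_i)=0$ for all $i$.

For any $d$ states with independent features, let $\Gamma$ have rows $g^\top$. Then $\operatorname{tr}(\Phi^{-1}Y)=\operatorname{tr}M+\operatorname{tr}(\Phi^{-1}\Gamma)$. Since $|\operatorname{tr}M|\le K/2$, we obtain $|\operatorname{tr}(\Phi^{-1}\Gamma)|\le K$.

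**Replacing one or two states.** By minimality, the part of $\Omega$ where $\phi_1=0$ is null, and we discard it. For $2\le i\le j$, define on $\Omega$
$$a=g_1/\phi_1,\qquad q_i=\phi_i/\phi_1,\qquad w_i=(g_i-q_ig_1)/\phi_1 .$$
Replacing $x_1$ by $x\in\Omega$ gives $\operatorname{tr}(\Phi^{-1}\Gamma)=a(x)$, so $|a|\le K$. If $x,x'\in\Omega$ and $q_i(x)\ne q_i(x')$, we may replace $x_1,x_i$ by $x,x'$. Inverting a $2\times2$ block gives
$$\operatorname{tr}(\Phi^{-1}\Gamma)=a(x)+a(x')+\frac{w_i(x')-w_i(x)}{q_i(x')-q_i(x)} .$$
Therefore
$$|w_i(x')-w_i(x)|\le3K\,|q_i(x')-q_i(x)|.\tag{9}$$

The set $q_i(\Omega)$ has countably many isolated points. Each of them confines $\phi$ to a proper subspace of $W$, so its preimage is null. Remove these preimages for all $i$, and call the remaining non-null set $\Omega'$. On $\Omega'$, inequality (9) also holds when $q_i(x)=q_i(x')$. To see this, compare both states with states of $\Omega$ whose $q_i$ values are different and arbitrarily close.

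**Counting dimensions.** On $\Omega'$, each $w_i$ is thus a Lipschitz function of $q_i$, which we extend to all of $\mathbb R$. We have $g_i=\phi_1w_i+q_ig_1$ and $y=M\phi+g$, and $u$ is linear in $\phi$. So the $j+2$ numbers $(u_1,u_2,y_1,\dots,y_j)$ are a locally Lipschitz function of the $j+1$ numbers $(\phi_1,\dots,\phi_j,g_1)$. They therefore range over a null subset of $\mathbb R^{j+2}$.

These $j+2$ numbers are also a surjective linear function of $(u,p)$. Hence $\Omega'$ is null, a contradiction. ∎

### A.4 Proof of Theorem 5.1

Let $S$ be the block shift given by $(S\Psi)_j=\Psi_{j+1}$, with last block zero. Then $\|S\|\le1$, $|\Psi|\le1$, and $P\Psi=\gamma^{-1/2}S\Psi+\mathcal E$.

**Part (i).** We have
$$\gamma L_\mu=\sqrt\gamma\,(\Lambda_\mu+\lambda I)^{-1}\Lambda_\mu S^\top+\gamma(\Lambda_\mu+\lambda I)^{-1}\mathbb E_\mu[\Psi\mathcal E^\top].$$
The first term has norm at most $\sqrt\gamma\le1-\frac1{2H}$. By the Cauchy–Schwarz inequality, the second has norm at most $(\mathbb E_\mu|\mathcal E|^2/\lambda)^{1/2}$. With exact predictions, $|\mathcal E|^2\le\gamma^{m-1}/H\le\lambda/(16H^2)$, so this norm is at most $\frac1{4H}$.

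**Part (ii).** Write $\Psi_i=\Psi(x_i)$ and $\Psi_i'=\Psi(x_i')$. Let $\Theta=(\sqrt H\theta^*,0,\dots,0)$, so that $Q=\Psi^\top\Theta$. Define
$$Z=\frac{\hat\Lambda^{-1/2}}N\sum_i\Psi_i\big(\Psi_i'-\gamma^{-1/2}S\Psi_i\big)^\top,\qquad \mathbf z=\frac{\hat\Lambda^{-1/2}}N\sum_i\Psi_i\big(r_i+\gamma Q(x_i')-Q(x_i)\big).$$

Condition on the points $x_i$. The mean of $Z$ has norm at most $\varepsilon$, and $\mathbf z$ has mean zero. Since $\sum_i|\hat\Lambda^{-1/2}\Psi_i|^2\le ND$, we have $\mathbb E\|Z-\mathbb EZ\|_F^2\le D/N$ and $\mathbb E|\mathbf z|^2\le H^2D/N$. By Markov's inequality, with probability at least $1-2\xi/3$,
$$\|Z\|\le\frac{\sqrt\lambda}{4H},\qquad|\mathbf z|\le\frac{\sqrt\lambda}4.\tag{10}$$

Next we show that, with probability at least $1-\xi/3$,
$$\Lambda_{\nu^\pi}\preceq(2N/N_0)\,\hat\Lambda.\tag{11}$$
Let $\lambda'=\lambda N/N_0$. If $\lambda'\ge1$, this is immediate. Otherwise, apply the matrix Chernoff bound to the $N_0$ on-policy matrices $\Psi_i\Psi_i^\top+\lambda'I$, whitened by their mean, with $K=2/\lambda'$. The failure probability is at most $De^{-N\lambda/16}\le De^{-3D/\xi}\le\xi/3$.

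Assume (10) and (11). The empirical iteration matrix is
$$\gamma\hat L=\sqrt\gamma\,(I-\lambda\hat\Lambda^{-1})S^\top+\gamma\hat\Lambda^{-1/2}Z,$$
and its norm is at most $1-\frac1{4H}$. So FQI converges to some $\theta_\infty$. The difference $\Delta=\theta_\infty-\Theta$ satisfies
$$\Delta=\gamma\hat L\Delta+\hat\Lambda^{-1/2}\mathbf z-\lambda\hat\Lambda^{-1}\Theta .$$
It follows that $|\Delta|\le4HR$ and $|\theta_T-\theta_\infty|\le5HRe^{-T/(4H)}$.

Let $w=\Delta-\sqrt\gamma S^\top\Delta$. The same equation gives
$$\hat\Lambda^{1/2}w=-\lambda\hat\Lambda^{-1/2}\big(\sqrt\gamma S^\top\Delta+\Theta\big)+\gamma Z\Delta+\mathbf z,$$
so $|\hat\Lambda^{1/2}w|\le6HR\sqrt\lambda$.

The limiting error $f=\Psi^\top\Delta$ satisfies $f-\gamma Pf=\Psi^\top w-\gamma\mathcal E^\top\Delta$. By (11) and $\varepsilon\le\sqrt\lambda/(4H)$,
$$\|f-\gamma Pf\|_{\nu^\pi}\le6HR\sqrt{2\lambda N/N_0}+R\sqrt\lambda\le10HR\sqrt{\lambda N/N_0}.$$
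Finally, (1) gives $\|f\|_{\nu^\pi}\le2H\|f-\gamma Pf\|_{\nu^\pi}$, which completes the proof. ∎

### A.5 Proof of Theorem 5.2

Let $g$ and $\bar g$ be the odd and even parts of $s\mapsto\phi(s)$. Let $q$ and $\bar q$ be those of $P\phi$. Define
$$G=g-\tfrac\gamma2q,\qquad c=(g-\gamma q)^\top\bar g .$$
Both are continuous and odd.

With $a=2/(2+\gamma)$, the transition law gives $Pf(s)=af(Us)+(1-a)Pf(-Us)$. Taking odd parts yields
$$q(s)=a\,G(Us).\tag{12}$$

**Step 1: A consequence of stability.** We claim that, whenever $c(s)=0$,
$$|G(s)|\ge\tfrac\gamma2|q(s)|-\sqrt\lambda.\tag{13}$$
Note first that $\rho(\gamma L_\mu)\le1$ implies $\det(\Lambda_\mu+\lambda I-\gamma C_\mu)\ge0$. For $\mu$ uniform on $\pm s$, this matrix equals
$$\lambda I+\bar g(\bar g-\gamma\bar q)^\top+g(g-\gamma q)^\top .$$
Since $c(s)=0$, its determinant is $\lambda^{d-2}N_{\rm e}N_{\rm o}$, where
$$N_{\rm e}=\lambda+(\bar g-\gamma\bar q)^\top\bar g,\qquad N_{\rm o}=\lambda+(g-\gamma q)^\top g .$$
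Thus $N_{\rm e}N_{\rm o}\ge0$.

For $\mu=\delta_s$ and $\mu=\delta_{-s}$, the determinant condition reads $\lambda+(\phi-\gamma P\phi)^\top\phi\ge0$. Averaging these two inequalities gives $N_{\rm e}+N_{\rm o}\ge\lambda>0$. Hence $N_{\rm o}\ge0$. This is the inequality $|G|^2\ge\gamma^2|q|^2/4-\lambda$, which implies (13).

**Step 2: A consequence of realizability.** Suppose $c(s)=0$ and some coordinate of $s_1$ equals $\pm1$. Let $\theta$ be the coefficient vector of the corresponding task. The function $(\phi-\gamma P\phi)^\top\theta$ is within $\frac12$ of that task's reward. Taking odd parts gives $|g(s)-\gamma q(s)|\ge\frac12$. By (13),
$$\tfrac12\le|G(s)|+\tfrac\gamma2|q(s)|\le2|G(s)|+\sqrt\lambda.\tag{14}$$

**Step 3: Choose the state.** The states with $s_i=0$ for all $i>j$ form a cube of dimension $kj$. Impose the odd equations
$$\Pi_FG(s)=0,\qquad c(U^is)=0\quad(0\le i<j),$$
where $\Pi_F$ is the orthogonal projection onto $F$. There are $\dim F+j<kj$ equations. By the Borsuk–Ulam theorem, they have a solution $s$ on the boundary of the cube.

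For some $i<j$, the state $U^is$ satisfies (14). By (12) and (13), for every $l<j$,
$$|G(U^ls)|\ge\kappa\,|G(U^{l+1}s)|-\sqrt\lambda .$$
Iterating this inequality and using $\kappa\le\frac13$, we obtain
$$|G(s)|\ge\kappa^i\Big(\frac14-\frac{\sqrt\lambda}2\Big)-\frac{\sqrt\lambda}{1-\kappa}\ge\frac{\kappa^{j-1}}4-2\sqrt\lambda\ge\frac{\kappa^{j-1}}8 .$$

On the other hand, $g(s)$ and $q(s)$ lie in the closed convex hull of $\pm\phi(X)$. Since $\Pi_FG(s)=0$,
$$|G(s)|=\operatorname{dist}(G(s),F)\le\tfrac32\max_{s'}\operatorname{dist}(\phi(s'),F).$$
This proves the distance bound. If $d<(k-1)j$, the choice $F=\mathbb R^d$ would contradict it. ∎
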